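\documentclass[11pt,letterpaper]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\F}{\mathcal F}
\newcommand{\U}{\mathcal U}
\newcommand{\X}{\mathcal X}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\bulk}{bulk}
\DeclareMathOperator{\dust}{dust}

\title{Uniformity Testing using Restricted Conditional Samples:\\ The Chain Rule is Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which restrictions of conditional sampling lift the curse of dimensionality. Bhattacharyya and Chakraborty showed that conditioning on subcubes does, by means of a chain rule that bounds the distance between two distributions by an average of conditional distances. Other families of conditions have since been analyzed one at a time.

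We prove that the chain rule method is complete for uniformity testing. Take any family of conditions on $N$ points that is invariant under a transitive group. If the family has quasi-polynomial size, the query complexity equals the cost of its best chain rule divided by $\eps^2$, up to polylogarithmic factors, and two rounds of queries attain it. For larger families the two quantities are polynomially related. It follows that a symmetric family over $\Sigma^n$ admits a tester with $\mathrm{poly}(n)$ queries exactly when it has a simple expansion property. As applications, we find the exponent of the query complexity for every list of subcube patterns, every family of cosets in an abelian group, and boxes with prescribed side lengths.

The central step turns the failure of all cheap chain rules into a single function that is nearly constant on every condition. Random translates of this function give a distribution that is hard for all adaptive testers.
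\end{abstract}

\section{Introduction}

\textsc{Testing with Conditional Samples.} Deciding whether a distribution over $N$ points is uniform or $\eps$-far from uniform takes $\Theta(\sqrt N/\eps^2)$ independent samples \cite{Pan08,DKW18}. Over $\Sigma^n$ this is exponential in the dimension. Chakraborty, Fischer, Goldhirsh and Matsliah \cite{CFGM} and Canonne, Ron and Servedio \cite{CRS} allowed the tester to name a set and receive a sample conditioned on that set. When every set may be named, the dependence on $N$ disappears.

\subsection*{Restricted Conditions}

Applications supply only some sets. Bhattacharyya and Chakraborty \cite{BC} argued that the structure of the domain should dictate which ones. They studied subcubes of $\Sigma^n$ and gave a uniformity tester with $\tilde O(n^2/\eps^2)$ queries. Its analysis rests on a chain rule: a distribution that is far from uniform has a noticeably biased next coordinate after a random prefix is fixed.

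The settings that motivate their model suggest many others. A database may be indexed on only certain combinations of attributes. A fault attack may fix only so many bits. Range queries may be available at a few resolutions, and a SAT sampler may accept parity constraints. This leads to two questions.

\begin{quote}
Which families of conditions make testing efficient? Can a family admit an efficient tester without admitting a good chain rule?
\end{quote}

\subsection{Our Results}

We answer both questions for uniformity testing, for every family that treats all points alike. Let $\X$ be a domain of $N\ge2$ points. A family $\F$ of nonempty subsets of $\X$ is \emph{symmetric} if it contains $\X$ and is invariant under some transitive group of permutations of $\X$. Subcubes, prefixes, pairs, cyclic intervals, Hamming balls and cosets are examples. So is every translation-invariant subfamily of these that contains $\X$.

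We assume no closure under subsets or intersections, and $\F$ need not contain any small set. Thus a tester may have no direct way of comparing two points that lie in a common condition. Let $Q(\F,\eps)$ be the query complexity of adaptive uniformity testing with conditions from $\F$.

A \emph{test} is a condition $A\in\F$ together with a partition $\Pi$ of $A$. A \emph{chain rule of cost $c$} is an inequality, valid for all distributions $\mu$, of the form
\[
d(\mu,\U)^2\le c\cdot \E\left[\frac{H^2(\mu,\U\mid A,\Pi)}{\sqrt{|\Pi|}}\right].
\]
Here $(A,\Pi)$ is a random test whose condition contains a sample from $\mu$. The numerator is the squared Hellinger distance between the distributions that $\mu$ and the uniform distribution $\U$ induce on the blocks of $\Pi$. Definition~\ref{def:chain} gives the details. Let $c(\F)$ be the least cost of a chain rule.

\begin{theorem}[The chain rule is complete]\label{thm:main}
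Let $\F$ be symmetric and let $0<\eps\le1/480$. Then
\[
\Omega\left(\frac{c(\F)}{\eps^2\log^3N\,\log^2(N|\F|)}\right)\le Q(\F,\eps)\le O\left(\frac{c(\F)\log^3(N/\eps)}{\eps^2}\right).
\]
The upper bound holds for all $\eps\in(0,1)$ and uses two rounds of queries. Whatever the size of $\F$, we also have $Q(\F,\eps)=\Omega\big(c(\F)^{2/3}/(\eps^2\log^4N)\big)$.
\end{theorem}

So if a condition can be described with $\mathrm{polylog}\,N$ bits, no tester beats the best chain rule by more than a polylogarithmic factor. For unrestricted $|\F|$, the exponent $2/3$ is optimal (Appendix~\ref{app}).

The cost is defined by an inequality over all distributions, but it can be estimated from second moments. For a vector-valued function $v$ on $\X$, let $\Cov_A(v)$ be the covariance matrix of $v(x)$ for uniform $x\in A$. Define
\[
\kappa(\F)=\sup_{v\text{ nonconstant}}\ \frac{\operatorname{tr}\Cov_{\X}(v)}{\max_{A\in\F}\|\Cov_A(v)\|_F},
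\]
where $\|\cdot\|_F$ is the Frobenius norm. This is a semidefinite program in the Gram matrix of $v$.

\begin{theorem}\label{thm:sdp}
Every symmetric $\F$ satisfies $\kappa(\F)\le c(\F)\le O(\kappa(\F)\log^3N)$.
\end{theorem}

There is also a combinatorial criterion. Fix an invariant distribution $w$ on $\F$ and a set $S$ with $1\le|S|\le N/2$. Pick $x\in S$ uniformly, pick a condition $A\ni x$ with probability proportional to $w(A)/|A|$, and pick $y,z\in A$ uniformly and independently. The \emph{splitting constant} of $\F$ is
\[
\phi(\F)=\max_w\min_S\ \Pr[y\in S\text{ and }z\notin S].
\]
Ordinary expansion would ask only for $z\notin S$. Splitting also requires the condition to meet $S$ in a noticeable fraction of its points.

\begin{theorem}[When the curse of dimensionality is lifted]\label{thm:split}
Every symmetric $\F$ satisfies
\[
\frac1{6\sqrt{\phi(\F)}}\le c(\F)\le O\left(\frac{\log^3N}{\phi(\F)^2}\right).
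\]
Hence, for symmetric families $\F_n$ over $\Sigma^n$ of any size, with $\log|\Sigma|\le\mathrm{poly}(n)$, the following are equivalent.
\begin{enumerate}
\item Uniformity is testable at distance $1/480$ with $\mathrm{poly}(n)$ adaptive queries.
\item For every $\eps$, uniformity is testable with $\mathrm{poly}(n)\cdot\tilde O(1/\eps^2)$ queries in two rounds.
\item $\F_n$ has a chain rule of cost $\mathrm{poly}(n)$.
\item $\phi(\F_n)\ge1/\mathrm{poly}(n)$.
\end{enumerate}
\end{theorem}

We evaluate the characterization for three classes of families. In the next theorem, $\tilde\Theta$ hides powers of $\log(N/\eps)$.

\begin{theorem}\label{thm:apps}
Let $0<\eps\le1/480$.
\begin{enumerate}
\item[(a)] \emph{Subcube patterns.} Let $\mathcal I$ be a list of subsets of $[n]$ that includes $[n]$. Let $\F$ consist of the subcubes of $\Sigma^n$ that leave some $I\in\mathcal I$ free and fix all other coordinates. Let $k$ be least such that $[n]$ is covered by a sequence of members of $\mathcal I$, each adding at most $k$ new coordinates. Then $Q(\F,\eps)=\tilde\Theta(|\Sigma|^{k/2}/\eps^2)$.
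\item[(b)] \emph{Cosets.} Let $\X$ be an abelian group, $\mathcal K$ a list of subgroups that includes $\X$, and $\F$ the family of their cosets. Let $b$ be least such that $\X$ is reached from $\{0\}$ by adding members of $\mathcal K$ one at a time, each step multiplying the size by at most $b$. Then $Q(\F,\eps)=\tilde\Theta(\sqrt b/\eps^2)$.
\item[(c)] \emph{Boxes.} Let $\X=\mathbb Z_m^D$ with $D$ constant, and let $2\le a_1<\dots<a_r=m$ be powers of two. Let $\F$ consist of all translates of the boxes $\{1,\dots,a_j\}^D$. Then $Q(\F,\eps)=\tilde\Theta(\Gamma/\eps^2)$, where
\[
\Gamma=\max\Big\{a_1^{D/2},\ \max_{j<r}\,(a_{j+1}/a_j)^{2D/(D+4)}\Big\}.
\]
\end{enumerate}
\end{theorem}

\subsubsection*{Comparison to Previous Results}

The results in the upper part of Table~\ref{tab} each fix one family of conditions. Subcubes over larger alphabets are treated in \cite{CM}. Blanca, Chen, \v Stefankovi\v c and Vigoda \cite{BCSV} and Gay, He, Kocurek and O'Donnell \cite{GHKO} fix the single-coordinate oracle and vary the reference distribution. They show that tensorization of entropy, for the reference or for its mixture components, suffices for efficient testing. Like \cite{BC}, these works derive a tester from an inequality. Our main contribution is the converse direction, for all symmetric families at once.

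Our bounds lose powers of $\log N$. They identify the families of polynomial complexity in $n$ and give the exponent for succinct families of exponential complexity. They do not sharpen the known polynomial bounds in the table.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
Conditions besides $\X$ & Queries & Source\\ \hline\hline
None & $\Theta(\sqrt N/\eps^2)$ & \cite{Pan08,DKW18}\\
Pairs & $\tilde\Theta(1/\eps^2)$ & \cite{CRS}\\
Product subsets of $\Sigma^n$ & $\tilde O(n^2/\eps^2)$ & \cite{BC}\\
Subcubes of $\{0,1\}^n$ & $\tilde\Theta(\sqrt n/\eps^2)$ & \cite{CCKLW}\\
Prefix subcubes of $\{0,1\}^n$ & $\tilde O(n/\eps^2)$ & \cite{AFL}\\
Edges of $\{0,1\}^n$ & $\tilde O(n/\eps^2)$ & \cite{BCSV}\\ \hline
Any symmetric family $\F$ & $c(\F)\,\eps^{-2}\log^{\pm O(1)}(N|\F|/\eps)$ & This paper\\ \hline
\end{tabular}
\caption{Uniformity testing under restricted conditioning.}\label{tab}
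\end{table}

\subsubsection*{Overview of Our Technique}

The tester follows the plan of \cite{BC}. It samples conditions, runs a basic tester on each, and divides its budget by Levin's work investment strategy \cite{Gol}.

For the lower bound, suppose that no cheap chain rule exists. The minimax theorem gives a random distribution on which every fixed test is weak. This does not yet defeat a tester. For example, a random parity defeats every fixed test with few blocks and is nevertheless learned from $O(n)$ samples. The random density may also be unbounded. We cannot truncate it, because a large condition controls only its averages over blocks, and truncation changes those averages.

We therefore average the random density over the event that it exceeds $1$ at one chosen point. The resulting function is close to its mean on most \emph{points} of every condition, so it can be truncated. We cut it at a level where its level sets grow slowly, as in the region growing argument of Leighton and Rao \cite{LR}. This gives a \emph{bump}. On any condition, a few translates of the bump are present and nearly constant, while the others occupy very small sets.

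The hard distribution is a product of factors, one for each point of a Poisson process of translates. Factors that are nearly constant on a condition cancel when we condition on it. The other factors obey a birthday bound, which martingale arguments extend to adaptive testers.

When all conditions are pairs, the constraints defining $\kappa$ are those of maximum variance unfolding \cite{SBXD}. The Frobenius norm accounts for the birthday bound on larger conditions.

\subsection{Organization of the paper}

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:chain} defines chain rules and constructs the bump. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the two directions of Theorem~\ref{thm:main}. Section~\ref{sec:cost} proves Theorems~\ref{thm:sdp} and~\ref{thm:split}, and Section~\ref{sec:apps} proves Theorem~\ref{thm:apps}. Appendix~\ref{app} treats the exponent $2/3$.

\section{Notations and Preliminaries}\label{sec:prelim}

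Throughout, $\F$ is symmetric under the transitive group $G$, and $L=\lceil\log_2N\rceil$. We write $\U_A(B)=|A\cap B|/|A|$ and $\U=\U_{\X}$. For a scalar or vector function $g$, the symbol $g(A)$ denotes its \emph{average} over $A$. We also write $\Var_A(g)=\E_{x\in A}\|g(x)-g(A)\|^2$, $\Var=\Var_{\X}$ and $\|g\|_A^2=\E_{x\in A}\|g(x)\|^2$. For $\sigma\in G$, let $g_\sigma(x)=g(\sigma x)$.

For a distribution $\mu$, the symbol $\mu(A)$ is the probability of $A$. The \emph{density} of $\mu$ is $f(x)=N\mu(x)$, so $f(A)=\mu(A)/\U(A)$.

\medskip
\textsc{Distances.} The variation distance is $d(\mu,\mu')=\frac12\sum_x|\mu(x)-\mu'(x)|$. In particular $d(\mu,\U)=\E_x(f(x)-1)_+$. The squared Hellinger distance is $H^2(\mu,\mu')=\frac12\sum_x(\sqrt{\mu(x)}-\sqrt{\mu'(x)})^2$. It satisfies $d^2/2\le H^2\le1$.

\medskip
\textsc{The Model.} A query is a set $A\in\F$, and the answer is a fresh sample from $\mu$ conditioned on $A$. A tester must accept $\U$, and reject every $\mu$ with $d(\mu,\U)\ge\eps$, each with probability at least $2/3$. The behavior of the oracle when $\mu(A)=0$ is irrelevant here: our testers never make such a query, and our hard distributions have full support.

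\medskip
\textsc{Covariances.} We abbreviate $\nu_A(v)=\|\Cov_A(v)\|_F$.

\begin{lemma}\label{lem:cov}
Let $u,v$ be vector-valued functions and let $(u,v)$ be their concatenation.
\begin{enumerate}
\item[(i)] $\nu_A((u,v))\le\nu_A(u)+\nu_A(v)$.
\item[(ii)] $\nu_A(v)\le\Var_A(v)$ and $\nu_A(v)^2\le\E_{x,y\in A}\langle v(x),v(y)\rangle^2$.
\item[(iii)] If $B_1,\dots,B_k\subseteq A$ are disjoint and nonempty, then $\sum_i\U_A(B_i)\|v(B_i)-v(A)\|^2\le\sqrt k\,\nu_A(v)$.
\item[(iv)] If $v$ is nonconstant, there is a function $V$ with $V(\X)=0$, $\|V(x)\|=1$ for all $x$, $G$-invariant inner products, and $\max_{A\in\F}\nu_A(V)\le\max_{A\in\F}\nu_A(v)/\Var(v)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The quantity $\nu_A(v)$ is the $L^2$ norm over $A\times A$ of $\langle v(x)-v(A),v(y)-v(A)\rangle$, which gives (i). On positive semidefinite matrices the Frobenius norm is monotone and at most the trace, which gives (ii). The sum in (iii) is the trace of $\sum_i\U_A(B_i)(v(B_i)-v(A))(v(B_i)-v(A))^{T}$. This matrix has rank at most $k$ and is dominated by $\Cov_A(v)$, so (iii) follows. For (iv), concatenate the functions $(v_\sigma-v(\X))/\sqrt{|G|\Var(v)}$ over all $\sigma\in G$ and apply (i).
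\end{proof}

Taking $v$ to be the indicator of $\lfloor N/2\rfloor$ points shows that $\kappa(\F)\ge8/9$. We recall two published results.

\begin{lemma}[{\cite[Theorem 1]{DKW18}}, with amplification]\label{lem:basic}
Let $\mu'$ be a known distribution on $k$ points. With $O(\sqrt k\log(1/\delta)/\eta)$ independent samples from $\mu$, one can distinguish $\mu=\mu'$ from $H^2(\mu,\mu')\ge\eta$ with error probability at most $\delta$.
\end{lemma}

\begin{lemma}[Bernstein form of {\cite[Theorem 3.4]{Pin}}]\label{lem:pin}
Let $y_0=0,y_1,\dots,y_q$ be a martingale in a Euclidean space. Suppose that its increments have norm at most $b$, and that their conditional expected squared norms always sum to at most $V$. Then
\[
\Pr\big[\max_t\|y_t\|\ge r\big]\le2\exp\big(-r^2/(2V+2br/3)\big).
\]
\end{lemma}

\section{Chain Rules of Conditional Distances}\label{sec:chain}

For a test $(A,\Pi)$, let $H^2(\mu,\U\mid A,\Pi)$ be the squared Hellinger distance between the distributions induced on the blocks of $\Pi$ by $\mu$ and $\U$, both conditioned on $A$. Put
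\begin{equation}\label{eq:phi}
\Phi_\mu(A,\Pi)=f(A)\,\frac{H^2(\mu,\U\mid A,\Pi)}{\sqrt{|\Pi|}}
=\frac1{2\sqrt{|\Pi|}}\sum_{B\in\Pi}\U_A(B)\Big(\sqrt{f(B)}-\sqrt{f(A)}\Big)^2,
\end{equation}
which is zero if $f(A)=0$.

\begin{definition}\label{def:chain}
A \emph{chain rule of cost $c$} is a $G$-invariant probability distribution $w$ on tests such that every distribution $\mu$ on $\X$ satisfies
\[
d(\mu,\U)^2\le c\;\E_{(A,\Pi)\sim w}\,\Phi_\mu(A,\Pi).
\]
\end{definition}

The test that partitions $\X$ into points gives $c(\F)\le2\sqrt N$. The least cost is attained, by compactness.

For invariant $w$, the sum of $w(A,\Pi)/\U(A)$ over the tests with $A\ni x$ does not depend on $x$. Its average over $x$ is $1$, so it equals $1$. We may therefore draw $x\sim\mu$ and then draw a test with $A\ni x$ with probability $w(A,\Pi)/\U(A)$. Overall, $(A,\Pi)$ appears with probability $w(A,\Pi)f(A)$. This gives the form stated in the introduction. It also shows that $\E_w\Phi_\mu\le1$, and a point mass then gives $c(\F)\ge1/4$.

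For example, let $w$ fix a uniform prefix of uniform length in $\{0,\dots,n-1\}$ and partition by the next coordinate. The chain rule of \cite{BC} and the Cauchy--Schwarz inequality show that $w$ has cost at most $2n^2\sqrt{|\Sigma|}$.

From now on, $c=c(\F)$. The next two lemmas describe the obstruction to a cheaper chain rule.

\begin{lemma}\label{lem:flat}
There is $g:\X\to\mathbb R$ with $\max g-\min g\ge1$ such that, for all $A\in\F$, $k\ge1$, $\sigma_1,\dots,\sigma_k\in G$ and $a>0$,
\begin{equation}\label{eq:flat}
\U_A\Big(\bigcup_{i\le k}\big\{x:|g_{\sigma_i}(x)-g_{\sigma_i}(A)|\ge a\big\}\Big)\le\frac{28\sqrt k}{c\,a^2}.
\end{equation}
\end{lemma}

\begin{proof}
Write $d_\mu=d(\mu,\U)$. No distribution $w$ on tests satisfies $d_\mu^2\le\frac c2\E_w\Phi_\mu$ for all $\mu$, since its average over $G$ would be a chain rule of cost $c/2$. There are finitely many tests. By compactness, finitely many distributions $\mu$ suffice to refute every $w$. The minimax theorem gives a finitely supported random distribution $\mu$ such that
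\begin{equation}\label{eq:prior}
\E\,\Phi_\mu(A,\Pi)<2\lambda/c\quad\text{for every test, where }\lambda=\E\,d_\mu^2>0.
\end{equation}
Averaging over $G$, we may assume that the law of $\mu$ is $G$-invariant. Then for every point $x$,
\[
\E[d_\mu^2f(x)]=\lambda\qquad\text{and}\qquad\E[d_\mu(f(x)-1)_+]=\lambda,
\]
because neither expectation depends on $x$ and both average to $\lambda$.

Fix a point $x_0$ and define
\[
g(y)=\lambda^{-1}\,\E\big[d_\mu\,\mathbf 1[f(x_0)>1]\,f(y)\big].
\]
Since $f(\X)=1$, we have $g(x_0)-g(\X)=1$. By invariance, $g_\sigma$ is given by the same formula with $\sigma^{-1}x_0$ in place of $x_0$. So for nonempty $B\subseteq A$ and any $\sigma$, Cauchy--Schwarz gives
\begin{align}
(g_\sigma(B)-g_\sigma(A))^2
&\le\lambda^{-2}\,\E\Big[d_\mu^2\big(\sqrt{f(B)}+\sqrt{f(A)}\big)^2\Big]\;\E\big(\sqrt{f(B)}-\sqrt{f(A)}\big)^2\notag\\
&\le4\lambda^{-1}\,\E\big(\sqrt{f(B)}-\sqrt{f(A)}\big)^2.\label{eq:block}
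\end{align}

Within $A$, split the union in \eqref{eq:flat} into at most $2k$ disjoint blocks, so that on each block some $g_{\sigma_i}-g_{\sigma_i}(A)$ is everywhere at least $a$ or everywhere at most $-a$. Adding the rest of $A$ gives a partition $\Pi$ with at most $3k$ blocks. By \eqref{eq:block}, \eqref{eq:phi} and \eqref{eq:prior}, the measure of the union times $a^2$ is at most
\[
4\lambda^{-1}\cdot2\sqrt{3k}\cdot2\lambda/c\le28\sqrt k/c.\qedhere
\]
\end{proof}

\begin{definition}\label{def:bump}
Let $T\subseteq\X$ satisfy $0<\U(T)\le1/2$. Let $h:\X\to[0,1]$ vanish outside $T$ and equal $1$ on at least half of $T$. Put
\[
\theta=\frac1{|G|\,\U(T)},\qquad\beta_\sigma(A)=\U_A(\{h_\sigma>0\}).
\]
We call $h$ a \emph{$\Delta$-bump} if for every $A\in\F$ the group $G$ can be partitioned into sets $\bulk(A)$ and $\dust(A)$ such that
\begin{enumerate}
\item[(B1)] $\theta\,|\bulk(A)|\le2$, and $\Var_A(h_\sigma)\le\Delta$ for each $\sigma\in\bulk(A)$;
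\item[(B2)] $\beta_\sigma(A)\le\Delta$ for each $\sigma\in\dust(A)$, and $\theta\sum_{\sigma\in\dust(A)}\beta_\sigma(A)^2\le\Delta^2$.
\end{enumerate}
\end{definition}

By transitivity, $\sum_\sigma h_\sigma(x)$ does not depend on $x$, and
\begin{equation}\label{eq:cover}
\theta\sum_\sigma h_\sigma(x)\le\theta\sum_\sigma\mathbf 1[\sigma x\in T]=1.
\end{equation}
Also $\Var_A(h_\sigma)\le\beta_\sigma(A)$, so a $\Delta$-bump has $\Var_A(h_\sigma)\le\Delta$ for every $\sigma$.

\begin{lemma}[Bump Lemma]\label{lem:bump}
There is an absolute constant $C_0$ such that, if $\Delta=C_0L^3/c$ is at most $1$, then a $\Delta$-bump exists.
\end{lemma}

\begin{proof}
Put $\eta=1/(4L)$, $\delta=28/(c(\eta/4)^2)$ and $\Delta=6\delta L$. This fixes $C_0$, and the hypothesis gives $\delta\le1/6$.

Take $g$ from Lemma~\ref{lem:flat} and let $m$ be a median of $g$. Replacing $g$ by $-g$ if necessary, assume $\max g\ge m+1/2$. The sets $T_j=\{g>m+j\eta\}$ satisfy $|T_0|\le N/2$ and $T_L\ne\emptyset$. Hence $|T_j|\le2|T_{j+1}|$ for some $0\le j<L$. Put $T=T_j$ and $\tau=m+j\eta$. Let $h$ be $0$ where $g\le\tau+\eta/2$, be $1$ where $g\ge\tau+\eta$, and be linear in $g$ in between.

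Fix $A\in\F$. Put $\sigma$ in $\bulk(A)$ if $g_\sigma(A)>\tau+\eta/4$, and in $\dust(A)$ otherwise.

\smallskip
\textsc{Bulk.} If $\sigma\in\bulk(A)$, then \eqref{eq:flat} with $k=1$ and $a=\eta/4$ shows that $\sigma x\in T$ for at least half of the points $x\in A$. Averaging \eqref{eq:cover} over $A$ gives $\theta|\bulk(A)|\le2$. Moreover, $h$ is a $(2/\eta)$-Lipschitz function of $g$ with values in $[0,1]$. So \eqref{eq:flat} gives
\begin{align*}
\Var_A(h_\sigma)&\le\E_{x\in A}\min\Big\{1,\frac4{\eta^2}(g_\sigma(x)-g_\sigma(A))^2\Big\}\\
&\le\int_0^1\min\Big\{1,\frac\delta{4u}\Big\}\,du=\frac\delta4\Big(1+\ln\frac4\delta\Big)\le\delta L.
\end{align*}
The last step uses $4/\delta\le c/2\le\sqrt N$. This proves (B1).

\smallskip
\textsc{Dust.} For $\sigma\in\dust(A)$, let $S_\sigma=A\cap\{h_\sigma>0\}$. On $S_\sigma$ we have $g_\sigma-g_\sigma(A)\ge\eta/4$. By \eqref{eq:flat}, any $k$ of these sets have a union of measure at most $\delta\sqrt k$ in $A$. In particular $\beta_\sigma(A)\le\delta$.

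Fix $b\in\{1,1/2,\dots,2^{-L}\}$. Let $\mathcal C$ be the set of $\sigma\in\dust(A)$ with $b/2<\beta_\sigma(A)\le b$, and suppose that $W=\theta|\mathcal C|$ is positive. We grow a set $Y$, starting from the empty set. As long as $\U_A(Y)\le Wb/4$, equation \eqref{eq:cover} gives
\[
\theta\sum_{\sigma\in\mathcal C}\U_A(S_\sigma\cap Y)\le Wb/4.
\]
So some $\sigma\in\mathcal C$ has $\U_A(S_\sigma\cap Y)\le b/4$. We add $S_\sigma$ to $Y$, which increases its measure by more than $b/4$.

The process ends after some number $k\ge1$ of steps, with measure $u>Wb/4$ and $kb/4\le u\le\delta\sqrt k$. Then $u^2\le\delta^2k\le4\delta^2u/b$, and therefore $Wb^2\le16\delta^2$. Every nonzero $\beta_\sigma(A)$ is at least $2^{-L}$. Summing over the $L+1$ values of $b$,
\[
\theta\sum_{\sigma\in\dust(A)}\beta_\sigma(A)^2\le32L\delta^2\le\Delta^2.\qedhere
\]
\end{proof}

\section{Testing Uniformity with a Chain Rule}\label{sec:upper}

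Let $w$ be a chain rule of cost $c$. Set
\[
\gamma=\frac{\eps^2}{\max\{c,1\}},\qquad J=\lceil\log_2(2/\gamma)\rceil,\qquad r_j=\Big\lceil\frac{8J}{2^j\gamma}\Big\rceil,\qquad\delta'=\frac1{10\sum_{j=1}^Jr_j}.
\]

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Algorithm 1: The Uniformity Tester for a Symmetric Family.}
For each $j=1,\dots,J$, repeat the following $r_j$ times.
\begin{enumerate}
\item Query $\X$ to get $x\sim\mu$.
\item Draw a test $(A,\Pi)$ with $A\ni x$, with probability $w(A,\Pi)/\U(A)$.
\item Let $\eta=2^{-j}\sqrt{|\Pi|}$. If $\eta\le1$, run the tester of Lemma~\ref{lem:basic} with parameters $\eta,\delta'$ on the blocks of $\Pi$. Its samples come from queries to $A$, and its known distribution is $\U_A$.
\end{enumerate}
Output REJECT if some run rejects, and ACCEPT otherwise.
\end{minipage}}
\end{center}

\subsection{Proof of the upper bound in Theorem~\ref{thm:main}}

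All queries in Step 1 can be made in one round, and all queries in Step 3 in a second round.

\subsubsection{Sample Complexity of Algorithm 1}

A run at level $j$ makes $O(2^j\log(1/\delta'))=O(2^jJ)$ queries. Since $r_j2^j=O(J/\gamma)$, the total is $O(J^3/\gamma)$. As $1/4\le c\le2\sqrt N$, this is $O(c\,\eps^{-2}\log^3(N/\eps))$.

\subsubsection{Correctness of Algorithm 1}

\textsc{Completeness.} If $\mu=\U$, each run rejects with probability at most $\delta'$. The algorithm therefore rejects with probability at most $1/10$.

\smallskip
\noindent\textsc{Soundness.} Let $d(\mu,\U)\ge\eps$. For the test drawn in Step 2, put $Z=H^2(\mu,\U\mid A,\Pi)/\sqrt{|\Pi|}\in[0,1]$. The chain rule gives $\E Z\ge\gamma$. Since
\[
Z\le\gamma/2+\sum_{j=1}^J2^{1-j}\,\mathbf 1[Z>2^{-j}],
\]
some $j$ has $\Pr[Z>2^{-j}]\ge2^j\gamma/(4J)$. With probability at least $1-e^{-2}$, one of the $r_j$ tests at that level has $Z>2^{-j}$. The corresponding run rejects with probability at least $9/10$. The total error is at most $e^{-2}+1/10<1/3$.\qed

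\section{The Lower Bound for Adaptive Testers}\label{sec:lower}

Let $h$ be a $\Delta$-bump with $\Delta\le1$, and let $0<\alpha\le1/2$. Let $(\xi_\sigma)_{\sigma\in G}$ be independent Poisson variables of mean $\theta$. The hard distribution $\mu_\xi$ is proportional to
\[
\psi(x)=\prod_{\sigma\in G}(1-\alpha h_\sigma(x))^{\xi_\sigma}\in(0,1].
\]

\begin{lemma}\label{lem:far}
With probability at least $p_0=1/28800$, we have $d(\mu_\xi,\U)\ge\alpha/240$.
\end{lemma}

\begin{lemma}\label{lem:hide}
For every $\omega>0$ there is $\zeta>0$, depending only on $\omega$, with the following property. Put $s=q\alpha^2$ and $\ell=\log_2(2|\F|)$, and suppose that
\[
s\Delta L^2\le\zeta\qquad\text{and}\qquad\min\{s\Delta\ell^2,\ s^{3/2}\Delta\}\le\zeta.
\]
Then, for every adaptive algorithm making $q$ queries, the laws of its transcript under $\U$ and under a random $\mu_\xi$ are within variation distance $\omega$.
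\end{lemma}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
First, $Q(\F,\eps)=\Omega(1/\eps^2)$. To see this, take $S$ with $1/3\le\U(S)\le1/2$. The density $1+5\eps(\mathbf 1_S-\U(S))$ is $\eps$-far from uniform. Conditioned on any set, it has Kullback--Leibler divergence $O(\eps^2)$ from uniform, so $q$ adaptive queries give divergence $O(q\eps^2)$. This proves both lower bounds when $c<C_0L^3$.

Otherwise Lemma~\ref{lem:bump} gives a $\Delta$-bump with $\Delta=C_0L^3/c$. Take $\alpha=240\eps$. A constant number of repetitions reduces the error of a tester to $p_0/4$. By Lemma~\ref{lem:far}, its acceptance probabilities under $\U$ and under a random $\mu_\xi$ then differ by at least $p_0/2$. Lemma~\ref{lem:hide} with $\omega=p_0/4$ gives
\[
\eps^2Q(\F,\eps)=\Omega\Big(\min\Big\{\frac1{\Delta L^2},\ \max\Big\{\frac1{\Delta\ell^2},\ \Delta^{-2/3}\Big\}\Big\}\Big).
\]
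The first lower bound follows at once. Together with $\eps^2Q=\Omega(1)$, this also gives $\eps^2Q=\Omega((\Delta L^2)^{-2/3})=\Omega(c^{2/3}/L^4)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:far}}

Since $\psi(\X)\le1$, the distance is at least $Y=\frac14\E_{x,y}|\psi(x)-\psi(y)|$.

Fix $x,y$ and let $P_{xy}=\{\sigma:h(\sigma x)=1,\ \sigma y\notin T\}$. The elements $\sigma$ with $\sigma x\in T$ or $\sigma y\in T$ have total Poisson mean at most $2$. With probability at least $e^{-2}\theta|P_{xy}|$, they carry exactly one Poisson point and that point lies in $P_{xy}$. In this event $\psi(y)-\psi(x)=\alpha$. Furthermore
\[
\E_{x,y}\,\theta|P_{xy}|=\U(\{h=1\})\,(1-\U(T))/\U(T)\ge1/4.
\]
Hence $\E Y\ge\alpha/(16e^2)\ge\alpha/120$.

On the other hand, $Y\le\frac12(1-\psi(\X))\le\frac\alpha2\,\U(T)\sum_\sigma\xi_\sigma$. The sum is Poisson with mean $1/\U(T)$, so $\E Y^2\le\alpha^2/2$. The Paley--Zygmund inequality gives $\Pr[Y\ge\E Y/2]\ge p_0$.\qed

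\subsection{Proof of Lemma~\ref{lem:hide}}

We may assume that $\zeta\le1$ and that the algorithm is deterministic. Let $A_t$ and $x_t$ be its $t$-th query and answer. All probabilities concerning the transcript are taken under $\U$, so $x_t$ is uniform in $A_t$ given the past. The likelihood ratio of the transcript is
\[
Z=\E_\xi\prod_{t\le q}\frac{\psi(x_t)}{\psi(A_t)},
\]
and the variation distance in question is $\E(1-Z)_+$. It suffices to show that $\ln Z\ge-o(1)$ with probability $1-o(1)$, where $o(1)$ depends only on $\zeta$ and vanishes as $\zeta\to0$.

For $x\in A$, define
\[
e_\sigma^A(x)=\frac{1-\alpha h_\sigma(x)}{1-\alpha h_\sigma(A)}-1=\frac{\alpha(h_\sigma(A)-h_\sigma(x))}{1-\alpha h_\sigma(A)}.
\]
This function has mean zero on $A$ and satisfies
\begin{equation}\label{eq:e}
e_\sigma^A(x)\le2\alpha h_\sigma(A)\le1,\qquad\|e_\sigma^A\|_A^2\le4\alpha^2\Var_A(h_\sigma)\le4\alpha^2\Delta.
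\end{equation}
Let $\Lambda_\sigma(t)$ be the martingale $\prod_{i\le t}(1+e_\sigma^{A_i}(x_i))$, stopped when it first exceeds $2$. Thus $0\le\Lambda_\sigma\le4$. Put $W_\sigma(t)=\Lambda_\sigma(t)\mathbf 1[\Lambda_\sigma(t)\le2]$, so that
\begin{equation}\label{eq:inc}
\Lambda_\sigma(t)-\Lambda_\sigma(t-1)=W_\sigma(t-1)\,e_\sigma^{A_t}(x_t).
\end{equation}
Finally, define
\begin{align*}
m_t^A&=\theta\sum_\sigma W_\sigma(t)\,e_\sigma^A,&m_*&=\max_{A\in\F,\ t\le q}\|m_t^A\|_A,\\
M&=\sum_{t\le q}m_{t-1}^{A_t}(x_t),&B&=\theta\,|\{\sigma:\Lambda_\sigma(q)>2\}|.
\end{align*}

\medskip
\noindent\textsc{Step 1: the likelihood ratio.} We claim that
\begin{equation}\label{eq:Z}
\ln Z\ge M-4B-2qm_*^2.
\end{equation}
Fix the transcript and let $R_t(x)=\prod_\sigma(1+e_\sigma^{A_t}(x))^{\xi_\sigma}$. On $A_t$ this function is proportional to $\psi$, so $\psi(x_t)/\psi(A_t)=R_t(x_t)/R_t(A_t)$. Also $\prod_tR_t(x_t)\ge\prod_\sigma W_\sigma(q)^{\xi_\sigma}$, with the convention $0^0=1$.

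Let $\E'$ denote expectation when the $\xi_\sigma$ are independent Poisson variables of means $\theta W_\sigma(q)$. A change of measure gives
\[
Z\ge\exp\Big(\theta\sum_\sigma(W_\sigma(q)-1)\Big)\;\E'\prod_tR_t(A_t)^{-1}.
\]
By \eqref{eq:inc}, $\theta\sum_\sigma(\Lambda_\sigma(q)-1)=M$. The exponent is therefore at least $M-4B$. Two applications of Jensen's inequality and the Poisson generating function give
\[
\ln\E'\prod_tR_t(A_t)^{-1}\ge-\sum_t\ln\E'R_t(A_t)=-\sum_t\ln\E_{x\in A_t}\exp\big(m_q^{A_t}(x)\big).
\]
By \eqref{eq:e} and \eqref{eq:cover}, $m_q^A\le4\alpha\le2$ pointwise, and $m_q^A$ has mean zero on $A$. Since $e^y\le1+y+2y^2$ for $y\le2$, each logarithm in the last sum is at most $2m_*^2$. This proves \eqref{eq:Z}.

\medskip
\noindent\textsc{Step 2: reduction to the dust.} Let
\[
X_t^A=\theta\sum_{\sigma\in\dust(A)}\beta_\sigma(A)(\Lambda_\sigma(t)-1)^2,\qquad X_*=\max_{A\in\F,\ t\le q}X_t^A.
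\]
We claim that
\begin{equation}\label{eq:m}
m_*\le5\alpha\sqrt\Delta+2\alpha\sqrt{X_*}.
\end{equation}
Fix $A$ and $t$, and write
\[
m_t^A=\theta\sum_\sigma e_\sigma^A+\theta\sum_{\sigma\in\bulk(A)}(W_\sigma-1)e_\sigma^A+\theta\sum_{\sigma\in\dust(A)}(W_\sigma-1)e_\sigma^A.
\]
We have $e_\sigma^A=\alpha(h_\sigma(A)-h_\sigma)+\alpha h_\sigma(A)e_\sigma^A$, and $\sum_\sigma h_\sigma$ is constant. So the first term equals $\alpha\theta\sum_\sigma h_\sigma(A)e_\sigma^A$. Its norm is at most $2\alpha^2\sqrt\Delta\le\alpha\sqrt\Delta$. The second term has norm at most $4\alpha\sqrt\Delta$, by (B1) and $|W_\sigma-1|\le1$.

The third term is the centering of a function whose absolute value is at most $2\alpha\theta\sum_{\dust(A)}|W_\sigma-1|h_\sigma$. By Cauchy--Schwarz and \eqref{eq:cover}, its squared norm is at most
\[
4\alpha^2\theta\sum_{\sigma\in\dust(A)}(W_\sigma-1)^2h_\sigma(A)\le4\alpha^2X_t^A.
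\]
Here we used $|W_\sigma-1|\le|\Lambda_\sigma-1|$ and $h_\sigma(A)\le\beta_\sigma(A)$. This proves \eqref{eq:m}.

\medskip
\noindent\textsc{Step 3: two birthday bounds.} For fixed $A$, the quantity $X_t^A$ is the squared norm of the vector martingale with coordinates $\sqrt{\theta\beta_\sigma(A)}\,(\Lambda_\sigma(t)-1)$, for $\sigma\in\dust(A)$. By \eqref{eq:inc}, its $t$-th increment has squared norm at most
\[
16\alpha^2\theta\sum_{\sigma\in\dust(A)}\beta_\sigma(A)\,(h_\sigma(x_t)-h_\sigma(A_t))^2.
\]
By (B2) and \eqref{eq:cover}, this is at most $32\alpha^2\Delta$. Its conditional expectation is
\[
16\alpha^2\theta\sum_{\sigma\in\dust(A)}\beta_\sigma(A)\Var_{A_t}(h_\sigma)\le16\alpha^2(2\Delta^2+\Delta^2).
\]
The term $2\Delta^2$ accounts for $\sigma\in\bulk(A_t)$. The term $\Delta^2$ accounts for $\sigma\in\dust(A_t)$, where we use $\Var_{A_t}(h_\sigma)\le\beta_\sigma(A_t)$, Cauchy--Schwarz, and (B2) for both $A$ and $A_t$.

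Apply Lemma~\ref{lem:pin} with $V=48s\Delta^2$ and $b^2=8\Delta$. A union bound over $A\in\F$ and integration of the tail give
\begin{equation}\label{eq:X1}
\E X_*=O(s\Delta^2\ell+\Delta\ell^2).
\end{equation}

For a bound that does not involve $|\F|$, consider the martingale $u_t=\sqrt\theta\,(\Lambda_\sigma(t)-1)_{\sigma\in G}$. By \eqref{eq:inc}, \eqref{eq:e} and \eqref{eq:cover}, $\E\|u_q\|^2\le16s$. Cauchy--Schwarz, (B2) and $|\Lambda_\sigma-1|\le3$ give $X_t^A\le3\Delta\|u_t\|$ for every $A$. By Doob's inequality,
\begin{equation}\label{eq:X2}
\E X_*\le24\Delta\sqrt s.
\end{equation}

Combining \eqref{eq:m} with \eqref{eq:X1} or \eqref{eq:X2}, according to which hypothesis holds, we get
\[
\E[qm_*^2]\le50s\Delta+8s\,\E X_*=O(\zeta).
\]
So $qm_*^2\le\sqrt\zeta$ except with probability $O(\sqrt\zeta)$. Next, $M$ is a sum of martingale differences whose conditional variances total at most $qm_*^2$. Stop this sum just before that total exceeds $\sqrt\zeta$, and apply Chebyshev's inequality. This gives $\Pr[|M|>\zeta^{1/8}]\le\zeta^{1/4}+O(\sqrt\zeta)$.

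\medskip
\noindent\textsc{Step 4: the stopped martingales.} Let $k=\zeta^{-1/4}$ and $\rho=1/(kL)$, so that $s\Delta/\rho^2\le\sqrt\zeta$. Write $e_{\sigma,t}=e_\sigma^{A_t}(x_t)$. If $\Lambda_\sigma(q)>2$, then one of two events occurs.

The first event is that $e_{\sigma,t}>\rho$ for some $t$. For any $A$, equation \eqref{eq:e} gives
\[
\theta\sum_\sigma\|(e_\sigma^A)_+\|_A^2\le8\alpha^2\Delta+4\alpha^2\theta\sum_{\sigma\in\dust(A)}\beta_\sigma(A)^2\le12\alpha^2\Delta.
\]
By Markov's inequality, this event contributes at most $12s\Delta/\rho^2\le12\sqrt\zeta$ to $\E B$.

The second event is that $\sum_{i\le t}\min\{e_{\sigma,i},\rho\}\ge\ln2$ for some $t\le q$. Each summand has nonpositive conditional mean and conditional second moment at most $4\alpha^2\Delta$. Since $e^y\le1+y+y^2$ for $y\le1$, the process
\[
\exp\Big(\rho^{-1}\sum_{i\le t}\min\{e_{\sigma,i},\rho\}-4t\alpha^2\Delta/\rho^2\Big)
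\]
is a nonnegative supermartingale. By the maximal inequality, the event has probability at most $e^42^{-kL}\le e^4N^{-k}$. As $\theta|G|\le N$, it contributes at most $e^42^{1-k}$ to $\E B$.

Thus $\E B=o(1)$. All three terms in \eqref{eq:Z} are $o(1)$ in absolute value with probability $1-o(1)$, which proves the lemma.\qed

\section{Estimating the Cost of the Best Chain Rule}\label{sec:cost}

\subsection{Proof of Theorem~\ref{thm:sdp}}

Let $w$ be a chain rule of cost $c$ and let $g$ be a real function with $g(\X)=0$. Apply the chain rule to the density $1+\eta g$, divide by $\eta^2$, and let $\eta\to0$. By \eqref{eq:phi},
\[
\frac14\big(\E_x|g(x)|\big)^2\le\frac c8\,\E_{(A,\Pi)\sim w}\frac1{\sqrt{|\Pi|}}\sum_{B\in\Pi}\U_A(B)(g(B)-g(A))^2.
\]
Given a nonconstant $v$, take $V$ from Lemma~\ref{lem:cov}(iv). Set $g(x)=\langle z,V(x)\rangle$ for a standard Gaussian vector $z$, and take expectations over $z$. The left side becomes at least $1/(2\pi)$. By Lemma~\ref{lem:cov}(iii), the right side becomes at most $(c/8)\max_A\nu_A(V)$. Hence $\kappa(\F)\le\pi c/4\le c$.

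For the other direction, we may assume $c\ge C_0L^3$, since $\kappa(\F)\ge8/9$. Take the bump of Lemma~\ref{lem:bump} and put $v(x)=\sqrt\theta\,(h_\sigma(x))_{\sigma\in G}$. Then
\[
\Var(v)=\Var(h)/\U(T)\ge\U(\{h=1\})\,\U(\{h=0\})/\U(T)\ge1/4.
\]
Fix $A\in\F$. The coordinates in $\bulk(A)$ have total variance at most $2\Delta$ on $A$. The coordinates in $\dust(A)$ have inner products $K(x,y)\in[0,1]$, and $\E_{x,y\in A}K^2\le\E_{x,y\in A}K\le\Delta^2$ by (B2). Parts (i) and (ii) of Lemma~\ref{lem:cov} give $\nu_A(v)\le3\Delta$. So $\kappa(\F)\ge1/(12\Delta)=\Omega(c/L^3)$.\qed

\subsection{Proof of Theorem~\ref{thm:split}}

Write $p_{S,\sigma}=\U_A(\sigma^{-1}S)$ and
\[
a(S,A)=\E_{\sigma\in G}\big[p_{S,\sigma}^2(1-p_{S,\sigma})\big]/\U(S).
\]
For invariant $w$, the probability in the definition of $\phi=\phi(\F)$ equals $\E_{A\sim w}a(S,A)$. Also $a(S,A)$ depends on $A$ only through its orbit. So $\phi$ is the value of the zero-sum game with payoff $a$. Note that $0<\phi\le1/4$.

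\smallskip
\textsc{The lower bound on $c$.} By the minimax theorem, there is a distribution $\pi$ on sets $S$ with $\E_\pi a(S,A)\le\phi$ for all $A$. Let $\lambda_{S,\sigma}=\pi(S)/(|G|\,\U(S))$, and let $v(x)$ have coordinates $\sqrt{\lambda_{S,\sigma}}\,\mathbf 1[\sigma x\in S]$. Then $\|v(x)\|=1$ and $\Var(v)=1-\E_\pi\U(S)\ge1/2$.

Fix $A$. Omitting indices, we know that $\sum\lambda p^2(1-p)\le\phi$. The coordinates with $p>1/2$ have total variance $\sum\lambda p(1-p)\le2\phi$ on $A$. The other coordinates have inner products in $[0,1]$, whose mean over $A\times A$ is $\sum\lambda p^2\le2\phi$. By Lemma~\ref{lem:cov}, $\nu_A(v)\le2\phi+\sqrt{2\phi}\le3\sqrt\phi$. Hence $c\ge\kappa(\F)\ge1/(6\sqrt\phi)$.

\smallskip
\textsc{The upper bound on $c$.} We may again assume $c\ge C_0L^3$ and take the bump of Lemma~\ref{lem:bump}. Let $S=\{h>u\}$ for uniform $u\in[0,1)$. Then $\U(T)/2\le\U(S)\le1/2$, so
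\[
a(S,A)\le2\theta\sum_\sigma p_{S,\sigma}^2(1-p_{S,\sigma}).
\]
For $\sigma\in\bulk(A)$ we have $\E_u[p_{S,\sigma}(1-p_{S,\sigma})]=\frac12\E_{y,z\in A}|h_\sigma(y)-h_\sigma(z)|\le\sqrt\Delta$. For $\sigma\in\dust(A)$ we have $p_{S,\sigma}\le\beta_\sigma(A)$. Therefore
\[
\phi\le\max_A\E_u\,a(S,A)\le2(2\sqrt\Delta+\Delta^2)\le6\sqrt\Delta,
\]
which gives $c=O(L^3/\phi^2)$.

\smallskip
These two bounds show that statements 3 and 4 are equivalent. Algorithm 1 shows that 3 implies 2, and 2 clearly implies 1. The last bound of Theorem~\ref{thm:main} shows that 1 implies 3.\qed

\section{Subcube Patterns, Cosets and Boxes}\label{sec:apps}

We now prove Theorem~\ref{thm:apps}. Each family in it has at most $N^{O(L)}$ members, because a subgroup is generated by at most $L$ elements. By Theorems~\ref{thm:main} and~\ref{thm:sdp}, it suffices to determine $\kappa(\F)$ up to a factor $O(L)$.

\subsection{Cosets and subcube patterns}

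We show that $\sqrt b/2\le\kappa(\F)\le L\sqrt b$.

Let $P$ be a maximal subgroup reachable from $\{0\}$ by steps of index less than $b$. Then $P\ne\X$, and for every $K\in\mathcal K$ the index $i=[P+K:P]$ is either $1$ or at least $b$. Let $v(x)$ be the standard basis vector labelled by the coset $x+P$. Then $\Var(v)\ge1/2$. On a coset $A$ of $K$, the function $v$ takes $i$ values equally often. So $\nu_A(v)=0$ if $i=1$, and $\nu_A(v)\le b^{-1/2}$ otherwise. This gives the lower bound.

Next take a strictly increasing chain $\{0\}=P_0\subset\dots\subset P_r=\X$ with $P_j=P_{j-1}+K_j$, $K_j\in\mathcal K$, and indices at most $b$. It has $r\le L$. Let $E_P$ be the orthogonal projection that averages a function over the cosets of $P$. For every $v$,
\[
\Var(v)=\sum_j\|(E_{P_{j-1}}-E_{P_j})v\|_{\X}^2.
\]
Since the group is abelian,
\[
E_{P_{j-1}}-E_{P_j}=E_{P_{j-1}}\,(E_{K_j\cap P_{j-1}}-E_{K_j}).
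\]
Each coset of $K_j$ splits into at most $b$ cosets of $K_j\cap P_{j-1}$. By Lemma~\ref{lem:cov}(iii), each term of the sum is at most $\sqrt b\max_A\nu_A(v)$. This proves part (b).

For part (a), identify $\Sigma$ with a cyclic group, and associate with $I\in\mathcal I$ the subgroup of vectors supported on $I$. Then $b=|\Sigma|^k$.\qed

\subsection{Boxes}

Constants in this subsection may depend on $D$. For $j<r$, put $R_j=a_{j+1}/a_j$. Choose a power of two $b_j\in[a_j,a_{j+1}]$ within a factor $2$ of $a_jR_j^{D/(D+4)}$. Then
\begin{equation}\label{eq:balance}
(b_j/a_j)^2\quad\text{and}\quad(a_{j+1}/b_j)^{D/2}\quad\text{are both }\Theta\big(R_j^{2D/(D+4)}\big).
\end{equation}

\textsc{The upper bound on $\kappa$.} Take $V$ as in Lemma~\ref{lem:cov}(iv) and let $\delta=\max_A\nu_A(V)$. For a box $C$ of side $a$, the number $e(a)=\|V(C)\|^2$ does not depend on the position of $C$. We have $e(1)=1$ and $e(m)=0$. If a box $C'$ of side $a'$ is tiled by boxes $C$ of side $a$, then $e(a)-e(a')$ is the average of $\|V(C)-V(C')\|^2$. So Lemma~\ref{lem:cov}(iii) gives
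\[
e(1)-e(a_1)\le\delta a_1^{D/2},\qquad e(b_j)-e(a_{j+1})\le\delta(a_{j+1}/b_j)^{D/2}.
\]
The same lemma shows that the average of $V$ on half of a box of side $a_j$ is within $\sqrt{2\delta}$ of its average on the whole box. Shifting such a box by $a_j/2$ along an axis therefore moves its average by at most $2\sqrt{2\delta}$. Any two tiles of side $a_j$ in a box of side $b_j$ are joined by $O(b_j/a_j)$ such shifts. Hence $e(a_j)-e(b_j)=O(\delta(b_j/a_j)^2)$. Adding these inequalities and using \eqref{eq:balance} gives $1=O(\delta L\Gamma)$. Thus $\kappa(\F)=O(L\Gamma)$.

\smallskip
\textsc{The lower bound on $\kappa$.} Mapping the points to distinct basis vectors gives $\kappa(\F)\ge a_1^{D/2}/2$. For $j<r$, let $v(x)$ be the unit vector proportional to $\big((b_j-\|x-z\|_\infty)_+\big)_{z\in\X}$, where distances are cyclic. Then $\|v(x)-v(y)\|=O(\|x-y\|_\infty/b_j)$, and $\langle v(x),v(y)\rangle=0$ whenever $\|x-y\|_\infty\ge2b_j$.

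By Lemma~\ref{lem:cov}(ii), boxes of side at most $a_j$ have $\nu_A(v)=O((a_j/b_j)^2)$. Boxes of side at least $a_{j+1}$ have $\nu_A(v)\le(4b_j/a_{j+1})^{D/2}$. Also $\Var(v)\ge1-(4b_j/m)^D$, which is at least $1/2$ once $R_j$ exceeds a constant. By \eqref{eq:balance}, $\kappa(\F)=\Omega(R_j^{2D/(D+4)})$. For bounded $R_j$, the same conclusion follows from $\kappa(\F)\ge8/9$. This proves part (c).\qed

\section{Conclusion}

For a symmetric family of succinctly described conditions, designing a uniformity tester and proving a chain rule are the same task, up to polylogarithmic factors. For every symmetric family, the splitting constant decides whether polynomially many queries in the dimension suffice.

We used symmetry to cover the domain evenly with translates of one bump. We do not characterize families without symmetry, non-uniform reference distributions, or testing between two unknown distributions. Our bounds also count only queries, and we leave open when a nearly optimal chain rule can be sampled efficiently.

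\appendix
\section{The Exponent $2/3$ is Optimal for Large Families}\label{app}

\begin{theorem}
For every large integer $r$ there is a symmetric family $\F$ on $r^{22}$ points with $c(\F)=\Omega(r^3)$ and, for each fixed $\eps$, $Q(\F,\eps)=O_\eps(r^2)$.
\end{theorem}

\begin{proof}
Let $t=r^2$ and $m=r^6$. The domain consists of $r^{20}$ rows of $t$ points each. The conditions are $\X$, the rows, and all sets made of $t$ full rows and one point from each of $m$ other rows. The family is invariant under permuting the rows and permuting the points within each row.

Map each point to the basis vector labelled by its row. This function has variance at least $1/2$ and is constant on rows. In any other condition, two random points share a row with probability at most $(t^3+m)/m^2=2r^{-6}$. Lemma~\ref{lem:cov}(ii) and Theorem~\ref{thm:sdp} give $c(\F)=\Omega(r^3)$.

Now let $d(\mu,\U)\ge\eps$. By the chain rule of \cite{BC}, either the row marginal is $\eps/2$-far from uniform, or the conditional distribution on a row drawn from $\mu$ is $\eps/2$-far on average. The second case is detected by sampling $O(1/\eps)$ rows and testing each with $O_\eps(\sqrt t)$ queries.

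For the first case we use the following trial. Draw $t$ samples from $\mu$, lying in rows $B_1,\dots,B_t$. Draw $m$ uniform points $z_1,\dots,z_m$ using the tester's own coins. Reject if two of these $t+m$ points share a row, which has probability $o(1)$ under $\U$. Otherwise form the condition $A=\bigcup_iB_i\cup\{z_1,\dots,z_m\}$. The odds that a sample from $A$ falls in a full row are $t\sum_if(B_i)/\sum_jf(z_j)$. Under $\U$ they equal $r^{-2}$.

For $y\ge0$ we have $y\min\{y,2\}\ge2y-1+(1-y)_+^2$. If the row marginal is $\eps/2$-far, this gives $\E\min\{f(B_i),2\}\ge1+\eps^2/4$. By Chebyshev's inequality, $\sum_if(B_i)\ge t(1+\eps^2/5)$ with probability $1-o(1)$. Independently, Markov's inequality gives $\sum_jf(z_j)\le m(1+\eps^2/10)$ with probability at least $\eps^2/11$.

When both events occur, the trial has either rejected already or has odds at least $(1+\eps^2/11)r^{-2}$. Using $O_\eps(r^2)$ queries to $A$, we can distinguish these odds from $r^{-2}$ with error at most any prescribed multiple of $\eps^2$. Repeating the trial $O(1/\eps^2)$ times completes the tester.
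\end{proof}

\end{document}
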